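\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conditions}{Conditions}

\title{A short proof and a correction of the limit theorem for joint models
in group sequential clinical trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trial which is monitored through a joint model for a biomarker and a survival
endpoint needs the joint distribution of its successive parameter estimates.
Burdon, Hampson and Jennison state that the conditional score estimates are
asymptotically normal, with a particular sandwich covariance matrix. We give a
short, elementary proof of joint normality under their regularity conditions and
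calculate the covariance exactly. Their formula is recovered if the biomarker is
measured without error or has no effect on the hazard. In general a term is
missing, so the theorem cannot be proved as printed. For a randomised trial under
the null hypothesis, we show that the printed variance of the treatment effect
estimate is strictly too small outside these two cases.
\end{abstract}

\section{Introduction}

Many survival trials record a biomarker at each clinic visit. A joint model links
the hazard to the trajectory behind these noisy readings.
\citet{td2001}, building on \citet{sc1987}, fit such a model by a conditional
score which requires no distribution for the random effects. \citet{bhj}, referred
to below as BHJ, calculate this score at each of $K$ analyses, and \citet{bbj2024}
carry the method over to enrichment designs. Theorem~1 of BHJ, their main result,
asserts that the $K$ estimates are jointly asymptotically normal with covariance
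blocks
\begin{equation}\label{eq:printed}
(A^{(k)})^{-1}B^{(k)}\{(A^{(l)})^{-1}\}^T,\qquad k\le l,
\end{equation}
where the matrices are recalled in Section~\ref{sec:theory}.

Our aim is a simpler proof, and we must say at once that the statement has to be
changed: \emph{formula~\eqref{eq:printed} is false in general}. In
Theorem~\ref{thm:main} we shall prove the result with $B^{(k)}$ replaced by
$B^{(k)}+D^{(k,l)}$, for an explicit matrix $D^{(k,l)}$. The estimator is
unchanged, the number of analyses and of covariates is arbitrary, and no moment
condition is added. In Section~\ref{sec:trials} we shall prove that $D^{(k,l)}$
cannot be omitted.

The argument of BHJ is the only one we know for the sequential problem. It uses a
conditional intensity, the incremental counting processes of \citet{jt1997},
convergence arguments from \citet{ag1982} and general theory for estimating
equations. None of these is needed here. We use the definition of a hazard and
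the fact that exponential weighting shifts a normal mean, followed by the law of
large numbers, the central limit theorem and the contraction mapping theorem.
Existence and consistency of the estimates are proved along the way.

The individual devices are known. The normal shift underlies the corrected score
of \citet{nak1992}, whose fixed sample theory is given by \citet{kg1999} and, for
longitudinal data, by \citet{wang2006}. \citet{sh2005} note that corrected and
conditional scores are asymptotically equivalent under normal errors. Our leading
term $\psi$ is that of \citet{td2001} and BHJ. Expanding a Cox score into
independent terms follows \citet{lw1989}, and we bound the remainder by the
U-statistic method of \citet{hoef1948}; \citet{hait2026} makes a similar reduction
for another Cox-type score. The root is located in the manner of
\citet{foutz1977}, and stacking influence functions over analyses is standard, as
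in \citet{td2025}. What we add is a complete short argument from the conditions of
BHJ, the exact covariance across analyses, and the counterexample.

\section{Joint modelling}

\subsection{Joint model}

The $n$ patients are independent and identically distributed, and we omit the
patient index where possible. A patient has covariates $Z\in\mathbb{R}^p$, a
trajectory $X(t)=b_0+b_1t$ with random coefficients, scheduled visits
$t_1<\dots<t_m$ with $m\ge2$, and censoring times $C_1\le\dots\le C_K$ for the $K$
analyses. Let $\G$ be the $\sigma$-field generated by all of these. The readings
are $X(t_1)+\epsilon_1,\dots,X(t_m)+\epsilon_m$. Given $\G$, the error vector
$\epsilon$ has independent $N(0,\sigma^2)$ entries, and the failure time $F$ is
independent of $\epsilon$ with hazard
\[
h(t)=h_0(t)\exp\{\gamma_0X(t)+\eta_0^TZ\}.
\]
This spells out the usual assumption, implicit in BHJ, that visits and censoring
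are non-informative. As in their theorem, $\sigma^2$ is known. We write
$\beta=(\gamma,\eta^T)^T$, with true value $\beta_0$.

For $t\ge t_2$, least squares applied to the readings up to time $t$ gives
\[
\hat X(t)=X(t)+a(t)^T\epsilon,
\]
where the weights $a(t)\in\mathbb{R}^m$ depend only on the visit times and sum to
one. Put $q(s,t)=\sigma^2a(s)^Ta(t)$ and $q(t)=q(t,t)$, which is
$\sigma^2\theta(t)$ in the notation of BHJ. The rest of this section uses only
that $a(t)$ is $\G$-measurable, so it applies equally to other trajectories which
are linear in the random effects.

\subsection{Conditional score}

Let $I_1\subseteq\dots\subseteq I_K$ be the intervals of follow-up time over which
the scores are calculated. We fix $k$ and suppress it until two analyses are
compared. The at-risk and event indicators are
\[
Y(t)=\Ind\{t\in I_k,\ t_2\le t\le\min(F,C_k)\},\qquad \delta=Y(F).
\]
Integrals are over $I_k$, and terms evaluated at $F$ are taken to be zero when
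$\delta=0$. With $u=(1,0,\dots,0)^T$, define
\begin{align*}
x(t)&=(\hat X(t),Z^T)^T, &
w(t,\beta)&=Y(t)\exp\{\beta^Tx(t)-\gamma^2q(t)/2\},\\
x^*(t,\beta)&=x(t)+\gamma q(t)u, &
w^*(t,\beta)&=Y(t)\exp\{\beta^Tx(t)+\gamma^2q(t)/2\}.
\end{align*}
Let $(\tilde x_i,\tilde w_i)$ equal $(x_i^*,w_i^*)$ at $t=F_i$ and $(x_i,w_i)$ at
other times. These are the quantities which BHJ call $(S_i,Z_i^T)^T$ and
$Y_iE_{0i}$, and their $J_i$ is $\tilde x_i-x_i^*$. Writing $x^{\otimes\nu}$ for
$1,x,xx^T$ when $\nu=0,1,2$, the risk set summaries are
\begin{gather*}
S^{(\nu)}=\frac1n\sum_i\tilde w_i\tilde x_i^{\otimes\nu},\qquad
C^{(1)}=\frac1n\sum_i\tilde w_iJ_i,\qquad
C^{(2)}=\frac1n\sum_i\tilde w_i\tilde x_iJ_i^T,\\
\bar x=\frac{S^{(1)}}{S^{(0)}},\qquad
V^{(1)}=\frac{S^{(2)}}{S^{(0)}}-\bar x\bar x^T,\qquad
V^{(2)}=\frac{C^{(2)}-\bar x\,C^{(1)T}}{S^{(0)}},
\end{gather*}
and the conditional score, Equation~(9) of BHJ, is
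\[
U(\beta)=\sum_i\delta_i\{x_i^*(F_i,\beta)-\bar x(F_i,\beta)\}.
\]

Conditions~\ref{cond} in Appendix~1 are the regularity conditions of BHJ. They give
bounded uniform limits $s^{(\nu)}$, $c^{(\nu)}$, $e$ and $v^{(\nu)}$ for
$S^{(\nu)}$, $C^{(\nu)}$, $\bar x$ and $V^{(\nu)}$, for $\beta$ in an open
neighbourhood $\mathcal N$ of $\beta_0$. They also give a constant $M$ such that
\begin{equation}\label{eq:good}
\Prob\{M^{-1}\le S^{(0)}\le M\text{ on }I_k\times\mathcal N\}\to1.
\end{equation}
When the argument $\beta$ is omitted from now on, it is $\beta_0$ unless we say
otherwise.

Our first lemma says that the starred covariates of a failing patient behave like
a $w$-weighted draw from the risk set.

\begin{lemma}\label{lem:shift}
For every measurable $\varphi\ge0$,
\[
\E\{\delta\,\varphi(F,x^*(F),q(F))\}
=\int\E\{w(t)\,\varphi(t,x(t),q(t))\}\,h_0(t)\,dt.
\]
\end{lemma}

\begin{proof}
Put $d\Lambda(t)=Y(t)h(t)\,dt$. Given $\G$ and $\epsilon$, the density of $F$ is
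$h(t)\Prob(F\ge t\mid\G)$. Hence, for any process $g\ge0$ determined by $\G$ and
$\epsilon$,
\begin{equation}\label{eq:hazard}
\E\{\delta g(F)\}=\E\int g\,d\Lambda.
\end{equation}
Next, $wh_0\,dt=L\,d\Lambda$, where
$L(t)=\exp\{\gamma_0a(t)^T\epsilon-\gamma_0^2q(t)/2\}$ is the likelihood ratio for
moving the mean of $\epsilon$ to $\gamma_0\sigma^2a(t)$. So, in expectations given
$\G$ and $F$,
\begin{equation}\label{eq:shift}
\text{weighting by $L(t)$ replaces each $x(s)$ by $x(s)+\gamma_0q(s,t)u$.}
\end{equation}
In particular it replaces $x(t)$ by $x^*(t)$. The right side of the lemma is
therefore $\E\int\varphi(t,x^*(t),q(t))\,d\Lambda(t)$, and \eqref{eq:hazard}
finishes the proof.
\end{proof}

The second lemma shows that the conditions already contain all the moments we
shall need.

\begin{lemma}\label{lem:moments}
Suppose that Conditions~\ref{cond} hold.
\begin{enumerate}
\item[(a)] We have $s^{(\nu)}=\E(wx^{\otimes\nu})$ and
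$\Prob(\delta=1,F\in dt)=s^{(0)}(t)h_0(t)\,dt$. Given $\delta=1$ and $F=t$, the
vector $x^*(F)$ has mean $e(t)$ and variance $v^{(1)}(t)$.
\item[(b)] The quantities $\int h_0\,dt$, $\E\{\delta|x^*(F)|^2\}$ and
$\E\{\delta q(F)\}$ are finite, and
\begin{equation}\label{eq:second}
\int\E\{w^2(1+|x|^2)\}h_0\,dt=\E\{w^*(F)(1+|x^*(F)|^2)\}<\infty.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Almost surely nobody fails at a given time $t$, so $S^{(\nu)}(t)$ is an average
of independent copies of $wx^{\otimes\nu}$. The average of the non-negative
variables $w(1+|x|^2)$ has a finite limit, so these are integrable, and the law of
large numbers identifies $s^{(\nu)}$. The other claims follow from
Lemma~\ref{lem:shift}.

(b) Since $\int s^{(0)}h_0\,dt\le1$ and $s^{(0)}$ is bounded below,
$\int h_0\,dt<\infty$. Given $\G$ and $F$, the first entry of $x^*(F)$ has variance
$q(F)$, so
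\[
\E\{\delta q(F)\}\le\E\{\delta|x^*(F)|^2\}
=\int\operatorname{tr}(s^{(2)})\,h_0\,dt<\infty.
\]
The equality in \eqref{eq:second} is Lemma~\ref{lem:shift}. For finiteness, let
$G(\beta)=w^*(F,\beta)$ with $\beta\in\mathcal N$. As
$G_i(\beta)\le nS^{(0)}(F_i,\beta)$, \eqref{eq:good} gives
$\Prob\{G(\beta)\le Mn\}^n\to1$. Thus $\Prob\{G(\beta)>y\}=O(1/y)$, and
$\E\,G(\beta)^\rho<\infty$ for $0<\rho<1$. Now $G(\beta)\le G(\beta/\rho)^\rho$,
and $\beta/\rho\in\mathcal N$ for $\rho$ near one, so $\E\,G(\beta)<\infty$
throughout $\mathcal N$. Finally
$G(\beta_0+z)\ge G(\beta_0)\exp\{z^Tx^*(F)\}$. Taking for $z$ small positive and
negative multiples of each coordinate vector proves \eqref{eq:second}.
\end{proof}

\subsection{Differentiating the score}

At any $\beta$, the gradient of $\tilde w_i$ is $\tilde w_i(\tilde x_i+J_i)$. The
Jacobian of $\tilde x_i$ is $q_iuu^T$ at $t=F_i$ and zero at other times. Observed
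failure times are almost surely distinct, so the quotient rule gives
\begin{equation}\label{eq:deriv}
\frac{\partial U}{\partial\beta^T}
=\sum_i\delta_i\{(1-\omega_i)q_i(F_i)uu^T-V^{(1)}(F_i,\beta)-V^{(2)}(F_i,\beta)\},
\qquad \omega_i=\frac{w_i^*(F_i,\beta)}{nS^{(0)}(F_i,\beta)}\in[0,1].
\end{equation}

\subsection{Asymptotic theory for the sequence of estimates}\label{sec:theory}

Restoring the analysis index, define
\[
A^{(k)}=\E\big[\delta_k\{q(F)uu^T-v_k^{(1)}(F)-v_k^{(2)}(F)\}\big],\qquad
B^{(k)}=\E\{\delta_kv_k^{(1)}(F)\}.
\]
By Lemma~\ref{lem:moments}(a), these are the integrals in Equations~(12) and~(13)
of BHJ. Their term $\E(\Gamma_i)$, where $\Gamma_i=q_iuu^T$, is here taken
conditionally on an observed failure at the time in question. This makes no
difference when patients share a visit schedule.

To describe the missing term, let
$H_k(t)=(X(t)+\gamma_0q(t),Z^T)^T-e_k(t)$, and for $\mu,\nu\in\{0,1\}$ let
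\[
Q_{\mu\nu}=\{H_k(s)+\mu\gamma_0q(s,t)u\}\{H_l(t)+\nu\gamma_0q(s,t)u\}^T+q(s,t)uu^T.
\]
Then we set
\begin{equation}\label{eq:D}
D^{(k,l)}=\E\iint\big[e^{\gamma_0^2q(s,t)}Q_{11}
-\Ind\{s<t\}Q_{01}-\Ind\{s>t\}Q_{10}\big]\,d\Lambda_k(s)\,d\Lambda_l(t).
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Conditions~\ref{cond} hold and that each $A^{(k)}$ is invertible.
There is a ball centred at $\beta_0$ in which, with probability tending to one, the
score at each analysis $k$ has exactly one root $\hat\beta^{(k)}$. Moreover
\[
n^{1/2}\big(\hat\beta^{(1)}-\beta_0,\dots,\hat\beta^{(K)}-\beta_0\big)
\xrightarrow{d}N(0,\Sigma),
\]
where
\[
\Sigma_{kl}=(A^{(k)})^{-1}\{B^{(k)}+D^{(k,l)}\}\{(A^{(l)})^{-1}\}^T,\qquad k\le l.
\]
If $\gamma_0=0$ or $\sigma=0$, then $D^{(k,l)}=0$ and $\Sigma_{kl}$ is given by
\eqref{eq:printed}.
\end{theorem}

\begin{proof}
The first three steps concern a single analysis.

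\emph{Step 1: the score at $\beta_0$.} Let $r(t)=w(t)\{x(t)-e(t)\}$ and
\[
\psi=\delta\{x^*(F)-e(F)\}-\int rh_0\,dt.
\]
By Lemma~\ref{lem:moments}, $\E\,r(t)=0$ and $\int\E|r|^2h_0\,dt<\infty$. The same
lemma and the Cauchy--Schwarz inequality show that both terms of $\psi$ are square
integrable with mean zero. We claim that
\begin{equation}\label{eq:linear}
U(\beta_0)=\sum_i\psi_i+o_p(n^{1/2}).
\end{equation}
Separate the failing patient from the rest of the risk set by writing
\[
r_i^*=w_i^*(F_i)\{x_i^*(F_i)-e(F_i)\},\qquad
R_i=\frac{\delta_i}{n-1}\sum_{j\ne i}r_j(F_i),\qquad
\kappa_{ij}=\frac{\delta_ir_j(F_i)}{s^{(0)}(F_i)}-\int r_jh_0\,dt.
\]
Then $\delta_i\{\bar x(F_i)-e(F_i)\}=\{r_i^*+(n-1)R_i\}/\{nS^{(0)}(F_i)\}$, which
gives the exact identity
\[
\sum_i\psi_i-U(\beta_0)
=\frac1n\sum_i\frac{r_i^*}{S^{(0)}(F_i)}
+\sum_iR_i\Big\{\frac{n-1}{nS^{(0)}(F_i)}-\frac1{s^{(0)}(F_i)}\Big\}
+\frac1{n-1}\sum_{i\ne j}\kappa_{ij}.
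\]
The first term is $O_p(1)$, by \eqref{eq:good} and because \eqref{eq:second} makes
$r_i^*$ integrable.

For the second term, the summands of $R_i$ are independent and centred given
patient $i$. Hence
\[
\E|R_i|^2=\frac1{n-1}\int\E|r|^2s^{(0)}h_0\,dt=O(n^{-1}),
\]
and $\sum_i|R_i|=O_p(n^{1/2})$. The factor in braces tends to zero in probability
uniformly in $i$, so this term is $o_p(n^{1/2})$.

In the third term, $\kappa_{ij}$ is square integrable. It has mean zero given
patient $i$ because $\E\,r(t)=0$, and mean zero given patient $j$ because observed
failures have density $s^{(0)}h_0$. Two summands are thus uncorrelated unless they
involve the same pair of patients. The term has second moment at most
$2n(n-1)^{-1}\E|\kappa_{12}|^2$, so it is $O_p(1)$. This proves \eqref{eq:linear}.

\emph{Step 2: the derivative near $\beta_0$.} For every $\varepsilon>0$ there is a
closed ball $\mathcal B$ centred at $\beta_0$ such that
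\begin{equation}\label{eq:A}
\Prob\Big\{\sup_{\beta\in\mathcal B}
\|n^{-1}\partial U/\partial\beta^T-A\|\le\varepsilon\Big\}\to1.
\end{equation}
Indeed, divide \eqref{eq:deriv} by $n$. For a small ball, Conditions~\ref{cond}
allow us to replace the $V^{(\nu)}(F_i,\beta)$ by $v^{(\nu)}(F_i,\beta_0)$ with
total error at most $\varepsilon/2$, with probability tending to one. Without the
$\omega_i$, the resulting average tends to $A$ by the law of large numbers. On the
event in \eqref{eq:good}, the $\omega_i$ contribute at most
\[
\frac1n\sum_i\delta_iq_i(F_i)
\min\Big\{1,\frac Mn\sup_{\beta\in\mathcal B}w_i^*(F_i,\beta)\Big\},
\]
whose mean tends to zero by dominated convergence.

\emph{Step 3: the root.} Let $T(\beta)=\beta-A^{-1}U(\beta)/n$ and choose
$\varepsilon=1/(2\|A^{-1}\|)$ in \eqref{eq:A}. With probability tending to one, $T$
has Lipschitz constant at most $1/2$ on $\mathcal B$. By \eqref{eq:linear} it moves
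$\beta_0$ by $O_p(n^{-1/2})$, so with probability tending to one it also maps
$\mathcal B$ into itself. It then has a unique fixed point $\hat\beta$ in
$\mathcal B$, and $|\hat\beta-\beta_0|\le2|T(\beta_0)-\beta_0|=O_p(n^{-1/2})$. Since
\eqref{eq:A} holds for every $\varepsilon$, we have
$T(\hat\beta)-T(\beta_0)=o_p(n^{-1/2})$. At each analysis, therefore,
\[
n^{1/2}(\hat\beta^{(k)}-\beta_0)=-(A^{(k)})^{-1}n^{-1/2}\sum_i\psi_i^{(k)}+o_p(1).
\]
The central limit theorem for the independent vectors
$(\psi_i^{(1)},\dots,\psi_i^{(K)})$ now gives joint normality.

\emph{Step 4: the covariance.} We must show that
$\E(\psi^{(k)}\psi^{(l)T})=B^{(k)}+D^{(k,l)}$ for $k\le l$. With $g_k=x^*-e_k$ and
$f_k=L(x-e_k)$,
\[
\psi^{(k)}=\delta_kg_k(F)-\int f_k\,d\Lambda_k.
\]
Both $\delta_k|g_k(F)|$ and $\int|f_k|\,d\Lambda_k=\int|r_k|h_0\,dt$ are square
integrable, where $r_k$ now denotes $r$ at analysis $k$. So the four products which
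follow are absolutely integrable.

We have $\delta_k\delta_l=\delta_k$, and $g_l-g_k=e_k-e_l$ is a non-random function
of time. By Lemma~\ref{lem:moments}(a), the product of the two event terms
therefore has mean $B^{(k)}$. On $\{F\ge t\}$, the integral
$\int_0^tf_k\,d\Lambda_k$ is determined by $\G$ and $\epsilon$, so
\eqref{eq:hazard} applies to the two cross products. The remaining three products
thus have total mean
\[
\E\iint\big[f_k(s)f_l(t)^T-\Ind\{s<t\}f_k(s)g_l(t)^T
-\Ind\{s>t\}g_k(s)f_l(t)^T\big]\,d\Lambda_k(s)\,d\Lambda_l(t).
\]
Now average over $\epsilon$, given $\G$ and $F$. The vectors $g_k(s)$ and $g_l(t)$
have means $H_k(s)$ and $H_l(t)$ and covariance $q(s,t)uu^T$. By \eqref{eq:shift},
$f_k(s)g_l(t)^T$ has mean $Q_{01}$ and $g_k(s)f_l(t)^T$ has mean $Q_{10}$. The
weight $L(s)L(t)$ is $e^{\gamma_0^2q(s,t)}$ times the likelihood ratio for making
both shifts, so $f_k(s)f_l(t)^T$ has mean $e^{\gamma_0^2q(s,t)}Q_{11}$. This is
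\eqref{eq:D}. If $\gamma_0\sigma=0$, then $\gamma_0q(s,t)=0$, the $Q_{\mu\nu}$
coincide, and the integrand vanishes for $s\ne t$.
\end{proof}

By uniqueness within the ball, the conclusion holds for any consistent choice of
roots, and for the solution of the score equation whenever there is only one.

\section{Group sequential trials when the extra term does not vanish}
\label{sec:trials}

\subsection{Proof that the printed variance is too small}

We consider the case which determines the type~1 error rate. Let
\[
d_k=\Prob(\delta_k=1),\qquad
\Delta_{kl}=\E\iint\{e^{\gamma_0^2q(s,t)}-1\}\,d\Lambda_k(s)\,d\Lambda_l(t).
\]

\begin{theorem}\label{thm:null}
In Theorem~\ref{thm:main}, let $p=1$ and $\eta_0=0$. Let $Z$ be a treatment
indicator with $\Prob(Z=1)=\pi\in(0,1)$, independent of the random effects, visit
times and censoring times taken together. Then
\begin{equation}\label{eq:null}
[\Sigma_{kl}]_{22}=\frac{d_k+\Delta_{kl}}{\pi(1-\pi)d_kd_l},\qquad k\le l,
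\end{equation}
whereas \eqref{eq:printed} gives this expression without $\Delta_{kl}$. If
$\gamma_0\sigma\ne0$, then
\begin{equation}\label{eq:positive}
\Delta_{kk}\ge\gamma_0^2\sigma^2\,
\E\Big\{\frac1m\Big(\int d\Lambda_k\Big)^2\Big\}>0.
\end{equation}
\end{theorem}

\begin{proof}
As $\eta_0=0$, the indicator $Z$ is independent of all the patient's other
variables, including $F$ and $w$. So the second entry of $e_k$ is $\pi$, and the
second rows of $v_k^{(1)}$ and $v_k^{(2)}$ are $(0,\pi(1-\pi))$ and $(0,0)$. It
follows that $[B^{(k)}]_{22}=\pi(1-\pi)d_k$ and that the second row of $A^{(k)}$ is
$(0,-\pi(1-\pi)d_k)$. Hence $d_k>0$, and the second row of $(A^{(k)})^{-1}$ is
$(0,-1/\{\pi(1-\pi)d_k\})$. Each $[Q_{\mu\nu}]_{22}$ equals $(Z-\pi)^2$, so
$[D^{(k,l)}]_{22}=\pi(1-\pi)\Delta_{kl}$. This proves the first two claims.

Since $e^y-1\ge y$ and the $m$ entries of $a(t)$ sum to one,
\[
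\iint\{e^{\gamma_0^2q(s,t)}-1\}\,d\Lambda_k(s)\,d\Lambda_k(t)
\ge\gamma_0^2\sigma^2\Big|\int a\,d\Lambda_k\Big|^2
\ge\frac{\gamma_0^2\sigma^2}{m}\Big(\int d\Lambda_k\Big)^2.
\]
By \eqref{eq:hazard}, $\E\int d\Lambda_k=d_k>0$, which gives \eqref{eq:positive}.
\end{proof}

The term is lost in Equation~(20) of BHJ, which calculates a covariance as one
would for a martingale. Their Lemma~1 centres each increment given the
\emph{current} sufficient statistic, but not given the past. The same measurement
errors enter $\hat X(s)$ and $\hat X(t)$, so increments at different times are
correlated.

\subsection{A trial which satisfies all the conditions}

To complete the counterexample we check that the hypotheses of
Theorem~\ref{thm:null} can be met. Take $\pi=1/2$, $\eta_0=0$, $h_0=1$, independent
standard normal $b_0$ and $b_1$, visits at times $0$ and $1$, and $C_k=k+1$. Let
$\gamma_0\ne0$ and $\sigma>0$. Nobody is at risk outside $I_k=[1,k+1]$, so this
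choice of interval discards no data.

We use Lemma~2.4 of \citet{nm1994}. It concerns independent copies of a random
function on a compact set which is almost surely continuous at each given point and
is dominated by an integrable variable. It states that their mean is continuous and
that their averages converge to it uniformly in probability.

For $(t,\beta)$ in the product of $I_k$ and a closed ball, the unstarred summands
of $S^{(\nu)}$ and $C^{(\nu)}$ are continuous except at $t=F$. Both starred and
unstarred summands are dominated by the integrable variable
$W=M'\exp\{M'(|b_0|+|b_1|+|\epsilon|)\}$, for a constant $M'$. Starring affects at
most one summand at a time, and so changes an average by at most
$2\max_iW_i/n=o_p(1)$. The averages therefore have continuous uniform limits, and
$s^{(0)}>0$. Compactness gives Conditions~\ref{cond}.

Here $q(t)$ is non-random, so $v^{(2)}=0$. By Lemma~\ref{lem:moments}(a),
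$v^{(1)}(t)-q(t)uu^T$ is the variance of $(X(t),Z)$ given an observed failure at
$t$. This matrix is diagonal, and its diagonal entries are positive because $X(t)$
has a conditional density. Thus $A^{(k)}$ is negative definite.

Theorem~\ref{thm:null} now shows that the true asymptotic variance of
$\hat\eta^{(k)}$ exceeds the printed one by the factor
\[
1+\Delta_{kk}/d_k\ \ge\ 1+\gamma_0^2\sigma^2d_k/2.
\]
Consider a one-sided test at a single analysis, of nominal level $\alpha<1/2$,
standardised by a consistent estimate of the printed variance. With $\Phi$ the
standard normal distribution function, its limiting type~1 error rate is
\[
1-\Phi\big\{\Phi^{-1}(1-\alpha)(1+\Delta_{kk}/d_k)^{-1/2}\big\}>\alpha.
\]
As $d_k$ does not depend on $\sigma$, this rate approaches $1/2$ as $\sigma$ grows.
The default simulation values of BHJ have $\gamma_0^2\sigma^2=0.009$, so the
discrepancy may well be small there. We have not repeated their simulations.

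\subsection{Boundaries based on the canonical joint distribution}

Theorem~2 of BHJ shows, for $K=2$ and non-increasing, non-negative boundaries, that
raising the correlation of two standard normal statistics above its canonical value
cannot raise the probability of crossing an upper boundary. That result is
unaffected. It is a case of the inequality of \citet{slep1962}, and we recall the
known short proof, which covers every $K$ and every upper boundary.

The density $\phi$ of a standardised normal vector with correlations $\rho_{kl}$
satisfies the identity
$\partial\phi/\partial\rho_{kl}=\partial^2\phi/\partial z_k\partial z_l$ of
\citet{plack1954}, as its Fourier transform shows. Integrate this over the region
where every $z_k$ lies below its boundary point. The right side becomes the
integral of $\phi$ with $z_k$ and $z_l$ fixed at their boundary points, which is
non-negative. So the probability of never crossing cannot decrease along the segment
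from one correlation matrix to another with larger entries; singular matrices follow
by continuity. This comparison requires unit variances. In the joint model the
statistics must therefore be standardised using Theorem~\ref{thm:main}.

\section{Conclusions}

Joint asymptotic normality of the conditional score estimates follows from a normal
shift, a three-term identity for the score and a contraction. The same shift gives
the covariance. The formula of BHJ is correct when $\gamma_0\sigma=0$, but in general
it needs the term $D^{(k,l)}$, and omitting this term overstates the information
about the treatment effect under the null hypothesis. Like the original theorem, ours
takes $\sigma^2$ as known and $s^{(0)}$ as bounded away from zero. We have not
studied the estimation of $\sigma^2$ or of $\Sigma$.

\appendix
\section*{Appendix 1}
\subsection*{Regularity conditions}

\begin{conditions}\label{cond}
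There is an open neighbourhood $\mathcal N$ of $\beta_0$ for which the following
hold at every analysis $k$.
\begin{enumerate}
\item The processes $S^{(0)},S^{(1)},S^{(2)},C^{(1)},C^{(2)}$ converge in
probability, uniformly on $I_k\times\mathcal N$, to non-random functions
$s^{(0)},s^{(1)},s^{(2)},c^{(1)},c^{(2)}$.
\item These limits are bounded, and their continuity in $\beta$ is uniform over
$t\in I_k$.
\item The infimum of $s^{(0)}$ over $I_k\times\mathcal N$ is positive.
\end{enumerate}
\end{conditions}

The functions $e$, $v^{(1)}$ and $v^{(2)}$ are obtained by substituting these limits
in the definitions of $\bar x$, $V^{(1)}$ and $V^{(2)}$.

Conditions~2 of BHJ are the case $I_k=[0,\infty)$, which Theorem~\ref{thm:main}
includes. Read literally, that case excludes every trial with bounded follow-up,
because $S^{(0)}$ vanishes when nobody is at risk. We allow general intervals so that
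the conditions can be imposed on the period in which patients are at risk, and the
example in Section~\ref{sec:trials} satisfies them in this sense. Invertibility of
$A^{(k)}$ is already presupposed by \eqref{eq:printed}.

\end{document}
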